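\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\pr}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\underline h}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Leb}{Leb}

\title{Reflected Mean Field Games with Controlled Boundary Costs:\\
Penalization and the Effective Game}
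\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Mean Field Games (MFGs) confined to a convex domain by penalization,
when the price of the confining force depends on the player's action. We
identify the limit game for bounded continuous data, with Lipschitz drift and
volatility, in two settings: uniformly elliptic noise in an arbitrary convex
domain, and noise that is uniformly elliptic on a fixed subspace, possibly
$\{0\}$, in a convex polyhedron. The penalized costs $\Gamma$-converge. In the
limit, the singular part of the reflection is charged at the lowest available
price, and the absolutely continuous part at the value of a periodic control
problem inside the penalty layer. Equilibria of this effective game exist and
are exactly the limits of approximate penalized equilibria. We solve the
periodic problem on facets. At corners into which every action pushes, we
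characterize the data for which it reduces to either of the two obvious
guesses. In an example with data affine in the control, the players profit from
rotating their control at the frequency of the penalty. Every penalized game
then has a strict equilibrium, and the limit game has none.
\end{abstract}

\section{Introduction}

Mean Field Games, introduced in \cite{LL,HMC}, describe the equilibria of a
large population through the control problem of one representative player. When
the state is a queue length or an inventory, it is kept in a convex domain $D$
by a reflection term $K$, and the player pays for this term. The problem reads
\begin{equation}\label{game}
\left\{
\begin{aligned}
&\text{(1) given a flow }(\mu_t),\text{ minimize }
\E\Big[\int_0^Tf(t,X_t,\mu_t,u_t)\,dt+\int_0^Th\cdot dK_t+g(X_T,\mu_T)\Big]\\
&\phantom{\text{(1) }}\text{subject to }
dX_t+dK_t=b(t,X_t,\mu_t,u_t)\,dt+\sigma(t,X_t,\mu_t,u_t)\,dW_t,\quad X_t\in\bar D;\\
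&\text{(2) find }(\mu_t)\text{ such that an optimal state has marginals }\mu_t.
\end{aligned}\right.
\end{equation}
Lacker's relaxed control method \cite{Lacker} was adapted to reflected games in
\cite{JLM,BWY}. Laayoun and Missaoui \cite{LM} obtain solutions of \eqref{game}
as limits of solutions of the games $MFG_n$ in which
\[
dK_t=n\big(X_t-\pi(X_t)\big)\,dt,
\]
where $\pi$ is the projection onto $\bar D$. Their work builds on the
penalization theory of reflected diffusions; see \cite{Menaldi,Slominski}, and
\cite{SCK} for recent results on the penalty force in McKean--Vlasov dynamics.

In \cite{LM} the drift, the volatility and the running cost depend on the
action, but the boundary price $h=h(t,x,\mu)$ does not. We ask what the limit of
$MFG_n$ is when $h=h(t,x,\mu,u)$, as when the cost of rejecting a job depends on
the service mode in use. The games $MFG_n$ remain within Lacker's theory.
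Problem \eqref{game}, however, loses its meaning in the relaxed formulation. A
relaxed control is defined for Lebesgue-almost every time, whereas $dK$ may be
singular. Even when $K$ is Lipschitz, the cost is a product of two weakly
convergent quantities.

Boundary controls have been studied in models where they are given from the
outset as separate decisions \cite{KS,Bouchard}. Ergodic cell problems are known
to produce effective boundary and junction conditions in homogenization
\cite{Arisawa,BDLS,GIM}, and effective costs in singularly perturbed control
\cite{AG}. These are the closest precedents for our answer. To our knowledge,
the limit of penalized problems with a controlled boundary price has not been
identified, even for a single player.

We assume that the data are bounded and continuous, that $b$ and $\sigma$ are
Lipschitz, and that $\sigma\sigma^\top$ has a fixed range $\Sigma$ on which it
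is uniformly positive. The volatility may be controlled. The domain is any
convex domain if $\Sigma=\R^d$, and a polyhedron otherwise. We prove that the
boundary cost of a relaxed control $Q$ becomes
\begin{equation}\label{answer}
\int_0^T\Lambda(t,X_t,\mu_t,Q_t)\,dt
+\int_0^T\min_{u}\big\{h(t,X_t,\mu_t,u)\cdot\nu_t\big\}\,d|K^s|_t .
\end{equation}
Here $K^s$ is the singular part of $K$ and $\nu$ is its direction. The number
$\Lambda$ is the best average price of a periodic control with mean $Q_t$,
played against a wall of unit stiffness. The first term records an effect that
the reflected dynamics cannot see. The penalty acts as a spring, which the
player can load with one action and release under another.

Section~\ref{sec:main} gives the assumptions and the convergence theorem
(Theorem~\ref{main}), which is proved in Section~\ref{sec:proof}.
Section~\ref{sec:cell} computes $\Lambda$ on facets and decides when it has an
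elementary form at a corner into which all actions push
(Theorem~\ref{explicit}). Section~\ref{sec:ex} contains the example of resonance
(Proposition~\ref{resonance}). It also shows that neither the fixed range nor
the restriction to polyhedra can simply be removed.

\section{Assumptions and Convergence of MFG Solutions}\label{sec:main}

Let $\cC^d=C([0,T];\R^d)$. Let $\mathcal U$ be the compact space of measures
$dt\,q_t(du)$ on $[0,T]\times U$ with $q_t\in\cP(U)$, under weak convergence.
The coordinates on $\Omega=\cC^d\times\cC^d\times\mathcal U$ are $(X,K,Q)$. For
a function $\varphi$ of the action and a measure $m$ on $U$, we write
$\varphi(m)=\int\varphi\,dm$. The symbol $\|\cdot\|$ is the supremum norm.

Put $a=\sigma\sigma^\top$ and $F(x)=x-\pi(x)$. For $x\in\bar D$, let $N(x)$ be
the outward normal cone and $E(x)$ its linear span. We write $\pr_E$ for the
orthogonal projection onto a subspace $E$, and $\Pi_N$ for the projection onto a
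closed convex cone $N$.

\medskip\noindent\textbf{Assumption (A).}
\begin{description}
\item[(A.1)] $U$ is a compact subset of a Euclidean space. The functions
$b,\sigma,f,h$ on $[0,T]\times\R^d\times\cP_2(\R^d)\times U$ and $g$ on
$\R^d\times\cP_2(\R^d)$ are bounded and continuous.
\item[(A.2)] $b$ and $\sigma$ are Lipschitz in $(x,\mu)$, uniformly in $(t,u)$.
\item[(A.3)] $D$ is open and convex and contains a ball $B(0,r_0)$. The initial
law $\lambda\in\cP(\bar D)$ has a finite moment of some order $\eta>2$.
\end{description}

\noindent\textbf{Assumption (N).} There are a subspace $\Sigma\subset\R^d$ and
$\beta>0$ such that $a$ has range $\Sigma$ and $a\ge\beta\pr_\Sigma$ everywhere.
Either $\Sigma=\R^d$, or $\bar D$ is a finite intersection of closed
half-spaces.

\medskip
A point $x\in\bar D$ is \emph{quiet} if $N(x)\perp\Sigma$. When $\Sigma=\R^d$,
the quiet points are those of $D$. Under (N), only finitely many normal cones
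occur at quiet points. Each quiet $x$ has a neighborhood in which all points of
$\bar D$ are quiet and
\begin{equation}\label{local}
F(z)=\Pi_{N(x)}(z-x).
\end{equation}
In a polyhedron, \eqref{local} holds near every $x\in\bar D$. By a \emph{face}
of a polyhedron we mean a relatively open face, $D$ included.

\subsection{Relaxed MFGs with Penalized Dynamics}

For $\mu\in\cP_2(\cC^d)$, consider the laws $P$ on $\Omega$ under which
$X_0\sim\lambda$, $K_0=0$, and
\begin{equation}\label{mart}
M_t=X_t+K_t-X_0-\int_0^tb(s,X_s,\mu_s,Q_s)\,ds
\end{equation}
is a martingale with bracket $\int_0^ta(s,X_s,\mu_s,Q_s)\,ds$. Let $\cR_n(\mu)$
be the set of those for which $K_t=\int_0^tnF(X_s)\,ds$. Their cost is
\[
J^n(\mu,P)=\E^P\Big[\int_0^T\big(f(t,X_t,\mu_t,Q_t)
+h(t,X_t,\mu_t,Q_t)\cdot nF(X_t)\big)\,dt+g(X_T,\mu_T)\Big].
\]

\begin{definition}
Let $P^n\in\cR_n(\mu^n)$ with $\mu^n=P^n\circ X^{-1}$, and put
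\[
\eps_n=J^n(\mu^n,P^n)-\inf_{P\in\cR_n(\mu^n)}J^n(\mu^n,P).
\]
We call $P^n$ a \emph{solution of $MFG_n$} if $\eps_n=0$. We call $(P^n)$ a
sequence of \emph{approximate solutions} if $\eps_n\to0$.
\end{definition}

For fixed $n$, the drift $b-nF$ is Lipschitz, and the running cost is continuous
with linear growth. Hence $MFG_n$ has a solution by
\cite[Theorem~3.6]{Lacker}.

\subsection{The Effective MFG with Reflected Dynamics}

Let $\cR(\mu)$ be the set of laws as in \eqref{mart} under which $X$ stays in
$\bar D$, $K$ has bounded variation, and $dK_t=\nu_t\,d|K|_t$ with
$\nu_t\in N(X_t)$.

\begin{definition}
Let $N$ be a polyhedral cone with span $E$. Let $B,H\in C(U;\R^d)$ and
$m\in\cP(U)$. A \emph{cycle with mean $m$} consists of a measurable
$q:\R\to\cP(U)$ and an absolutely continuous $y:\R\to E$, with a common period,
such that
\begin{equation}\label{cell}
\dot y_s=\pr_EB(q_s)-\Pi_Ny_s,\qquad \av(q)=m .
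\end{equation}
Here $\av$ is the average over a period. The \emph{price} of the cycle is
$\av\big(H(q)\cdot\Pi_Ny\big)$, and $\Lambda_N(B,H,m)$ is the infimum of these
prices.
\end{definition}

For quiet $x$, set
\[
\Lambda(t,x,\mu,m)=\Lambda_{N(x)}\big(b(t,x,\mu,\cdot),h(t,x,\mu,\cdot),m\big).
\]
This is zero for $x\in D$. Set also
$\hm(t,x,\mu,p)=\min_{u\in U}h(t,x,\mu,u)\cdot p$. For $P\in\cR(\mu)$ define
\[
J(\mu,P)=\E^P\Big[\int_0^T(f+\Lambda)(t,X_t,\mu_t,Q_t)\,dt
+\int_0^T\hm(t,X_t,\mu_t,\nu_t)\,d|K^s|_t+g(X_T,\mu_T)\Big].
\]
Lemmas~\ref{celllemma}--\ref{structure} show that this is well defined and
finite. If $h$ does not depend on $u$, then $J$ is the cost in \eqref{game}. An
\emph{effective MFG solution} is a law $P$ that minimizes $J(\mu,\cdot)$ over
$\cR(\mu)$ for $\mu=P\circ X^{-1}$. A law is \emph{strict} if $Q_t$ is a Dirac
mass for almost every $(t,\omega)$.

Below, laws on $\Omega$ converge weakly, and $\mu^n\to\mu$ refers to
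$\cP_2(\cC^d)$.

\begin{theorem}\label{main}
Let Assumptions \textup{(A)} and \textup{(N)} hold.
\begin{description}
\item[1)] Let $\mu^n\to\mu$ and $P^n\in\cR_n(\mu^n)$. Then $(P^n)$ is tight. If
a subsequence converges to $P$, then $P\in\cR(\mu)$ and
$J(\mu,P)\le\liminf J^n(\mu^n,P^n)$ along that subsequence.
\item[2)] Let $P\in\cR(\mu)$ and $\mu^n\to\mu$. There are $P^n\in\cR_n(\mu^n)$
with $P^n\to P$ and $J^n(\mu^n,P^n)\to J(\mu,P)$. If $\mu=P\circ X^{-1}$, then
instead of prescribing $\mu^n$ one can have $\mu^n=P^n\circ X^{-1}\to\mu$.
\item[3)] An effective MFG solution exists. Every sequence of approximate
solutions has a subsequence that converges, together with its costs, to an
effective MFG solution and its cost. Conversely, every effective MFG solution is
the limit of a sequence of approximate solutions.
\end{description}
\end{theorem}

The converse in 3) concerns approximate solutions only. We do not claim that
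every effective solution is a limit of exact ones.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

\paragraph{Strategy of the Proof.}
Subsection~\ref{ss:cell} gives an $L^1$ stability estimate for the penalty
force, uniform in $n$, and applies it to the cell problem.
Subsection~\ref{ss:structure} locates the two parts of $K$. In
Subsection~\ref{ss:lower} we obtain the lower bound by differentiating the limit
of the cost measures, following the blow-up method of Fonseca and M\"uller
\cite{FM}. Subsection~\ref{ss:upper} constructs controls that attain it. The
constants $C$ never depend on $n$.

\subsection{The Cell Problem}\label{ss:cell}

Fix a polyhedral cone $N$ with span $E$, and write $\Pi=\Pi_N$. Let
$\pr_1,\dots,\pr_l$ be the orthogonal projections onto the spans of the faces of
$N$, and let $\mathcal A$ be their convex hull. The map $\Pi$ is Lipschitz and
agrees at each point with some $\pr_j$. Integrating along a segment gives
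\begin{equation}\label{secant}
\Pi y-\Pi y'=A(y,y')(y-y'),\qquad A(y,y')\in\mathcal A,
\end{equation}
with $A$ Borel.

The next lemma rests on the finite length of orbits of projections, which is
known \cite{GT}; see also \cite{Meshulam}. We include a proof. The use of an
adapted norm for polyhedral reflection goes back to Dupuis and Ishii \cite{DI}.

\begin{lemma}\label{contraction}
There is a seminorm $[\,\cdot\,]\le C|\cdot|$ with the following property. If
$n>0$, $A_s\in\mathcal A$ is measurable and $\dot z=r-nAz$ on $[t_0,t_1]$, then
\begin{equation}\label{L1}
[z_{t_1}]+n\int_{t_0}^{t_1}|A_sz_s|\,ds\le[z_{t_0}]+C\int_{t_0}^{t_1}|r_s|\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Consider finite sequences $z_0,\dots,z_k$ with $z_{i+1}=z_i-\pr_{j_i}z_i$. We
show, by induction on the number of projections allowed, that
\begin{equation}\label{length}
\sum_i|z_{i+1}-z_i|\le C\big(|z_0|^2-|z_k|^2\big)^{1/2}.
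\end{equation}
This is trivial with no projections. Note that
$|z_{i+1}-z_i|^2=|z_i|^2-|z_{i+1}|^2$. Only the component in the sum $V$ of the
ranges moves, so we may assume $z_0\in V$. On $V$ we have
$\max_j|\pr_jz|\ge c|z|$ for some $c>0$.

Cut the sequence into successive minimal blocks in which every allowed
projection occurs, followed by one incomplete block. Let a complete block have
length $\ell$, initial norm $\rho>0$ and final norm $\rho'$. It consists of an
incomplete block and one further step, so $\ell^2\le C(\rho^2-\rho'^2)$ by
induction. The block visits the kernel of each $\pr_j$, so $\ell\ge c\rho$.
Hence $\ell\le\ell^2/(c\rho)\le C(\rho-\rho')$. The complete blocks therefore
have total length at most
$C(|z_0|-|z_k|)\le C(|z_0|^2-|z_k|^2)^{1/2}$. The induction hypothesis handles
the last block, and \eqref{length} follows.

Let $[z]$ be the supremum of the lengths of the sequences starting at $z$. This
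is a seminorm, $[z]\le C|z|$, and $[z-\pr_jz]\le[z]-|\pr_jz|$. By convexity,
$[z-\tau Az]\le[z]-\tau|Az|$ for $A\in\mathcal A$ and $0\le\tau\le1$. Thus
$\frac d{ds}[z_s]\le[r_s]-n|A_sz_s|$ almost everywhere.
\end{proof}

For $m,m'\in\cP(U)$, let $\Delta(m',m)$ be the infimum, over couplings $\gamma$
of $m'$ and $m$, of
\[
\int\big(|B(u)-B(v)|+|H(u)-H(v)|\big)\,\gamma(du,dv).
\]
It tends to zero as $m'\to m$.

\begin{lemma}\label{celllemma}
Suppose that $\pr_EB(m)\in N$.
\begin{description}
\item[i)] Every periodic $q$ with mean $m$ belongs to a cycle with the same
period. All cycles with this $q$ have the same force $\Pi y$, and
$|\Pi y|\le\|B\|$.
\item[ii)] Let $q:[0,S]\to\cP(U)$ have mean $\bar q$, and let $y:[0,S]\to E$
solve $\dot y=\pr_EB(q)+r-\Pi y$. Then
\begin{equation}\label{key}
\Lambda_N(B,H,m)\le\frac1S\int_0^SH(q)\cdot\Pi y\,ds
+\frac CS\Big(|y_S-y_0|+\int_0^S|r|\,ds\Big)+C\Delta(\bar q,m).
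\end{equation}
The constant depends only on $N$ and on bounds for $\|B\|$ and $\|H\|$.
\item[iii)] On the set $\{\pr_EB(m)\in N\}$, the function $\Lambda_N$ is
continuous in $(B,H,m)$ and convex in $m$, and $|\Lambda_N|\le\|B\|\|H\|$.
\end{description}
\end{lemma}

\begin{proof}
i) Start the equation in \eqref{cell} at $\bar y=\pr_EB(m)$, and note that
$\Pi\bar y=\bar y$. The function $w_s=\int_0^s\pr_E(B(q)-B(m))$ is bounded. By
\eqref{secant}, $\zeta=y-\bar y-w$ solves $\dot\zeta=-A(\zeta+w)$ with
$\zeta_0=0$. Given $t$ and a unit vector $v_t$, solve $\dot v=Av$ backward on
$[0,t]$. The matrices $A_s$ are symmetric, so
\[
v_t\cdot\zeta_t=-\int_0^tA_sv_s\cdot w_s\,ds .
\]
By \eqref{L1} in reversed time, this is at most $C\|w\|$. Thus $y$ is bounded.
The period map of \eqref{cell} is nonexpansive, because $\Pi$ is monotone. It
has a bounded orbit in $E$, hence a fixed point.

Applying \eqref{L1} over a period shows that $\Pi y$ is unique. The bound on it
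follows from periodicity and
\begin{equation}\label{force}
\tfrac12\tfrac d{ds}|\Pi y|^2=\Pi y\cdot\big(B(q)-\Pi y\big).
\end{equation}

ii) Write an optimal coupling for $\Delta(\bar q,m)$ as
$\bar q(du)\kappa(u,dv)$, and put $q'_s=\int\kappa(u,\cdot)\,q_s(du)$. Then $q'$
has mean $m$, and
\[
\int_0^S\big(|B(q)-B(q')|+|H(q)-H(q')|\big)\,ds\le S\Delta(\bar q,m).
\]
Extend $q'$ with period $S$, and let $(q',y')$ be a cycle. For $z=y-y'$ we have
$[z_0]-[z_S]\le[y_0-y_S]$. So \eqref{L1} gives
\[
\int_0^S|\Pi y-\Pi y'|\,ds\le C\Big(|y_S-y_0|+\int_0^S|r|\,ds+S\Delta(\bar q,m)\Big).
\]
The price of $(q',y')$ is therefore at most the right side of \eqref{key}.

iii) The bound follows from i). Apply \eqref{key} to a cycle for other data
$(B',H',m')$, with $r=\pr_E(B'-B)(q)$. This gives
\[
\Lambda_N(B,H,m)\le\Lambda_N(B',H',m')+C\big(\|B-B'\|+\|H-H'\|+\Delta(m',m)\big).
\]
Exchanging the roles of the data proves continuity. For convexity, run two
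cycles one after the other for many periods each, with durations in the desired
limiting ratio. Join their $y$-components by a segment of unit duration, and
apply \eqref{key}.
\end{proof}

\subsection{Relative Compactness and Structure of the Limit}\label{ss:structure}

We use the following classical fact \cite{Cepa,LS}.

\medskip\noindent
\textbf{(S)} \emph{Let $Y^n\to Y$ in $\cC^d$ with $Y^n_0\in\bar D$, and let
$x^n=Y^n-k^n$ with $k^n=\int_0^\cdot nF(x^n)\,ds$. Then $(x^n,k^n)$ converges
uniformly to the solution $(x,k)$ of the Skorokhod problem for $Y$ in $\bar D$,
and $\sup_n|k^n|_T<\infty$.}

\begin{lemma}\label{compact}
Uniformly over $n$, $\mu$ and $P\in\cR_n(\mu)\cup\cR(\mu)$,
\[
\E^P\big[\|X\|^\eta+|K|_T^{\eta/2}\big]\le C .
\]
Every sequence $P^n\in\cR_n(\mu^n)$ is tight, and the laws $P^n\circ X^{-1}$ are
relatively compact in $\cP_2(\cC^d)$. If $\mu^n\to\mu$, every limit point of
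$(P^n)$ lies in $\cR(\mu)$.
\end{lemma}

\begin{proof}
Since $B(0,r_0)\subset D$, we have
\begin{equation}\label{inner}
x\cdot p\ge r_0|p|\qquad\text{for }x\in\R^d,\ p\in N(\pi(x)).
\end{equation}
It\^o's formula for $|X|^2$ and the Burkholder--Davis--Gundy inequality give the
moment bound, as in \cite[Lemma~3.1]{LM}. The process $X+K$ has bounded drift
and volatility, so its laws are tight. By (S) and the compactness of
$\mathcal U$, the sequence $(P^n)$ is tight and its limit points satisfy the
reflection conditions. The martingale conditions pass to the limit, because $b$
and $a$ are bounded and continuous.
\end{proof}

Part (b) below extends a boundary property proved by Reiman and Williams
\cite{RW} for reflected Brownian motion in an orthant. When $\Sigma=\R^d$, it
says that $K$ does not charge the nonsmooth points of $\partial D$.

\begin{lemma}\label{structure}
Let $P\in\cR(\mu)$, and let $\cO$ be the relatively open set of times at which
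$X_t$ is quiet. The following hold almost surely.
\begin{description}
\item[(a)] $\cO$ has full Lebesgue measure.
\item[(b)] For $|K|$-almost every $t\notin\cO$, the space $\pr_{E(X_t)}\Sigma$
is a line, spanned by a vector $e$ with $\Pi_{N(X_t)}e=0$.
\item[(c)] On $\cO$ we have $dK_t=\pr_{E(X_t)}b(t,X_t,\mu_t,Q_t)\,dt$.
\end{description}
In particular $dK^s=\one_{\cO^c}\,dK$, and
$\pr_{E(X_t)}b(t,X_t,\mu_t,Q_t)\in N(X_t)$ for almost every $t$.
\end{lemma}

\begin{proof}
Let $\xi$ have a smooth radial density, positive exactly on the open unit ball.
For $0<\eps\le1$ put $\rho_\eps(x)=(2\eps)^{-1}\E|F(x+\eps\xi)|^2$. This
function is smooth and convex, with $D^2\rho_\eps\le\eps^{-1}I$. On $\bar D$ we
have $0\le\rho_\eps\le\eps$ and $|\nabla\rho_\eps|\le1$.

Let $x\in\partial D$, and let $\nu\in N(x)$ be a unit vector. Since $\E\xi=0$,
\begin{equation}\label{positive}
\nu\cdot\nabla\rho_\eps(x)=\eps^{-1}\E\big[\nu\cdot(x-\pi(x+\eps\xi))\big]
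\ge\E\big[-\nu\cdot\xi\,\one_{\{x+\xi\in D\}}\big]>0 .
\end{equation}
The lower bound does not depend on $\eps$. Also
$\Tr D^2\rho_\eps(x)\ge1/(2\eps)$. Indeed, $x+\eps\xi\notin\bar D$ with
probability at least $1/2$, and $DF$ has the eigenvalue $1$ almost everywhere
outside $\bar D$.

\emph{Proof of (a).} If $\Sigma=\R^d$, It\^o's formula for $\rho_\eps(X)$ gives
$\E\Leb\{t:X_t\in\partial D\}\le C\eps$. In a polyhedron, a point that is not
quiet lies on a facet whose normal $\nu$ is not orthogonal to $\Sigma$. The
bracket of $\nu\cdot X$ has density at least $\beta|\pr_\Sigma\nu|^2$. So this
process spends no time at any given level.

\emph{Proof of (c).} Only polyhedra need an argument. Let $\Phi$ be a quiet
face, with normal span $E$, and fix $x_\Phi\in\Phi$. The process
$v=\pr_E(X-x_\Phi)$ is continuous and of bounded variation, with
$dv=\pr_Eb\,dt-\pr_E\,dK$. The variation of such a function does not charge its
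level sets. On $\{X\in\Phi\}$ we have $v=0$ and $\pr_E\,dK=dK$, which gives (c).

\emph{Proof of (b).} We first show that a closed set $Z\subset\partial D$ is not
charged by $|K|$ if
\begin{equation}\label{thin}
\E\int_0^T\frac{dt}{\dist(X_t,Z)}<\infty .
\end{equation}
Take a smooth cutoff $\chi_\eps$, equal to $1$ near $Z$ and supported in
$Z_\eps=\{\dist(\cdot,Z)\le3\eps\}$, with $|D^i\chi_\eps|\le C\eps^{-i}$ for
$i\le2$. It\^o's formula gives
\[
\Big|\E\int_0^T\nabla(\chi_\eps\rho_\eps)(X_t)\cdot dK_t\Big|
\le2\eps+\frac C\eps\,\E\int_0^T\one_{Z_\eps}(X_t)\,dt .
\]
The right side tends to zero by \eqref{thin}. On the left, the contribution of
$\{X\notin Z\}$ tends to zero by dominated convergence. By \eqref{positive},
$|K|$ vanishes on $\{X\in Z\}$.

To check \eqref{thin} we use $\varphi_\eps(z)=(|z|^2+\eps^2)^{1/2}$. Its
gradient is bounded by $1$, and
$D^2\varphi_\eps=\varphi_\eps^{-1}(I-zz^\top/\varphi_\eps^2)$.

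Suppose that $\bar D$ is a polyhedron. Let $\Phi$ be a face that is not quiet
and on which the conclusion of (b) fails, with normal cone $N$ and span $E$. For
each unit $e\in E$ with $\Pi_Ne=0$, we have
$\Tr((\pr_E-ee^\top)\pr_\Sigma)>0$. By compactness these traces are bounded
away from zero. The process $z=\pr_E(X-x_\Phi)$ satisfies $\Pi_Nz=0$. The
second-order term in It\^o's formula for $\varphi_\eps(z)$ is therefore at least
$c/\varphi_\eps(z)$. Letting $\eps\to0$ gives $\E\int_0^Tdt/|z_t|<\infty$, and
so \eqref{thin} holds for $Z=\bar\Phi$.

Suppose now that $\Sigma=\R^d$. Take closed balls $C_1,C_2$ such that any
$v_1\in C_1$ and $v_2\in C_2$ are linearly independent. Let $Z$ be the closed
set of points whose normal cone meets both balls. Countably many such sets cover
the points where the normal cone has dimension at least two. For
$Z\ne\emptyset$ put
\[
\phi_i(x)=\sup\{v\cdot(x-x'):x'\in\bar D,\ v\in N(x')\cap C_i\},\qquad i=1,2.
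\]
These functions are convex and Lipschitz, vanish on $Z$, and have subgradients
in $C_i$. Let $\phi^\delta$ be a mollification of $\phi=(\phi_1,\phi_2)$.

The planar semimartingale $\phi^\delta(X)$ has bracket density at least $cI$,
uniformly in $\delta$. Its finite variation part has bounded expected variation.
Indeed, the second-order term in each coordinate is nonnegative, so It\^o's
formula bounds its expectation. In the plane
$\Tr D^2\varphi_\eps\ge1/\varphi_\eps$, and a further use of It\^o's formula
gives
\[
\E\int_0^T\frac{dt}{\varphi_\eps(\phi^\delta(X_t))}\le C .
\]
Let $\delta,\eps\to0$. Since $|\phi|\le C\dist(\cdot,Z)$, we obtain
\eqref{thin}. Thus $N(X_t)=\R_+\nu_t$ for $|K|$-almost every $t$, and we can take
$e=-\nu_t$.
\end{proof}

\subsection{The Lower Bound}\label{ss:lower}

Set $R=\|b\|+1$. The next lemma is deterministic. It shows that the fixed
threshold $R$ separates the two terms of \eqref{answer}.

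\begin{lemma}\label{pathwise}
Let $\mu^n\to\mu$, and let $(x^n,k^n,q^n)\to(x,k,q)$ in $\Omega$. Suppose that
$x_0^n\in\bar D$, that $k^n=\int_0^\cdot p^n\,ds$ with $p^n=nF(x^n)$, and that
\[
w^n=x^n+k^n-x^n_0-\int_0^\cdot b(s,x^n_s,\mu^n_s,q^n_s)\,ds
\]
takes values in $\Sigma$. Suppose that the limit satisfies \textup{(a)--(c)} of
Lemma~\ref{structure}. Then
\begin{align}
&\Leb\{t:|p^n_t|>R\}\longrightarrow0,\label{p1}\\
&\int_0^T\one_{\{|p^n_t|>R\}}\,\hm(t,x^n_t,\mu^n_t,p^n_t)\,dt
\longrightarrow\int_0^T\hm(t,x_t,\mu_t,\nu_t)\,d|k^s|_t,\label{p2}\\
&\liminf_n\int_0^T\one_{\{|p^n_t|\le R\}}\,h(t,x^n_t,\mu^n_t,q^n_t)\cdot p^n_t\,dt
\ge\int_0^T\Lambda(t,x_t,\mu_t,q_t)\,dt.\label{p3}
\end{align}
\end{lemma}

\begin{proof}
For a given time $t\in(0,T)$, write $N=N(x_t)$, $E=E(x_t)$ and
$y^n=\pr_E(x^n-x_t)$.

\emph{Proof of \eqref{p1}.} Let $t\in\cO$. On a small interval $[s_0,s_1]$
around $t$, and for large $n$, \eqref{local} gives
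\begin{equation}\label{quietode}
\dot y^n=\pr_Eb(s,x^n,\mu^n,q^n)-p^n,\qquad p^n=n\Pi_Ny^n .
\end{equation}
As in \eqref{force}, it follows that $|p^n_s|\le\|b\|+Cne^{-n(s-s_0)}$. Hence
$|p^n|\le R$ on a fixed neighborhood of $t$ for all large $n$. Now use (a).

\emph{Proof of \eqref{p3}.} Pass to a subsequence that realizes the lower limit
and along which the integrands converge weakly-$*$ in $L^\infty$ to some $\psi$.
Almost every $t$ lies in $\cO$, is a Lebesgue point of $\psi$ and $q$, and
satisfies, by (c),
\[
\pr_Eb(t,x_t,\mu_t,q_t)\in N,\qquad\pr_E(x_{t+\delta}-x_t)=o(\delta).
\]
Fix such a $t$. Apply \eqref{key} with $B=b(t,x_t,\mu_t,\cdot)$,
$H=h(t,x_t,\mu_t,\cdot)$, $m=q_t$ and $S=n\delta$ to the curve
$s\mapsto ny^n_{t+s/n}$. By \eqref{quietode}, this curve solves the cell
equation with an error $r$ that tends to zero uniformly as $n\to\infty$ and then
$\delta\to0$. Its force is $p^n$, which is bounded by $R$. Letting $n\to\infty$
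gives
\[
\Lambda(t,x_t,\mu_t,q_t)\le\frac1\delta\int_t^{t+\delta}\psi\,ds+o(1).
\]
So $\Lambda\le\psi$ almost everywhere.

\emph{Proof of \eqref{p2}.} By (S) and \eqref{inner}, for every interval $I$,
\begin{equation}\label{mass}
r_0\limsup_n\int_I|p^n|\,ds\le\lim_n\int_Ix^n\cdot dk^n
=\int_Ix\cdot dk\le C|k|(I).
\end{equation}
Let $\gamma$ be a subsequential weak limit of the measures on the left of
\eqref{p2}. Then $|\gamma|\le C|k|$, so $\gamma$ has no atoms. It vanishes on
$\cO$ by the proof of \eqref{p1}. It remains to compute $d\gamma/d|k|$ at
$|k|$-almost every $t\notin\cO$.

Put $I=[t-\delta,t+\delta]$, $\kappa=|k|(I)$ and $\nu=\nu_t$. By differentiation
of measures and (a), we may assume that $\delta=o(\kappa)$ and
$k_{t+\delta}-k_{t-\delta}=\kappa\nu+o(\kappa)$. We claim that
\begin{equation}\label{direction}
\limsup_n\int_I\dist(p^n_s,\R_+\nu)\,ds=o(\kappa).
\end{equation}
If $\Sigma=\R^d$, then $N=\R_+\nu$ by (b). The normal cone has a closed graph,
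so \eqref{direction} follows from \eqref{mass}.

In a polyhedron, let $\Phi$ be the face containing $x_t$. Let $L=\pr_E\Sigma$ be
the line in (b), and put $\pr'=\pr_E-\pr_L$. Since $\pr'\Sigma=\{0\}$, the
function $v=\pr'(x-x_\Phi)$ has bounded variation, with
$dv=\pr'b\,ds-\pr'dk$. Its variation does not charge $\{s:x_s\in\Phi\}$. So we
may also assume that $|dv|(I)=o(\kappa)$. It follows that $\pr'\nu=0$, that is,
$L=\R\nu$. As $\Pi_N\nu=\nu$, part (b) gives $\Pi_N(-\nu)=0$. Therefore
$\Pi_N(\alpha\nu)=\alpha^+\nu$ for all $\alpha\in\R$.

Let $\alpha^n$ solve the scalar equation
\[
d\alpha^n=\nu\cdot dw^n-n(\alpha^n)^+\,ds,\qquad
\alpha^n_{t-\delta}=\nu\cdot y^n_{t-\delta}.
\]
The noise cancels in $z=y^n-\alpha^n\nu$. For small $\delta$ and large $n$ we
have, on $I$,
\[
\dot z=\pr_Eb-n\big(\Pi_Ny^n-\Pi_N(\alpha^n\nu)\big).
\]
Moreover $z_{t-\delta}\to v_{t-\delta}-v_t$. Lemma~\ref{contraction} yields
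\[
\limsup_n\int_I|p^n-n(\alpha^n)^+\nu|\,ds\le C\big(|dv|(I)+\delta\big)=o(\kappa),
\]
which proves \eqref{direction}.

The function $\hm$ is continuous, and it is Lipschitz and positively homogeneous
in $p$. Removing the indicator in \eqref{p2} changes the integral over $I$ by
$O(\delta)$. Since $\int_Ip^n\,ds\to\kappa\nu+o(\kappa)$, \eqref{mass} and
\eqref{direction} give
$\gamma(I)=\kappa\,\hm(t,x_t,\mu_t,\nu)+o(\kappa)$. This identifies $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part 1)]
Tightness and admissibility are in Lemma~\ref{compact}. Use Skorokhod's
representation, and apply Lemma~\ref{pathwise} to almost every path. We have
$h(\cdot,q)\cdot p\ge\hm(\cdot,p)$ for every $q$. So \eqref{p2} and \eqref{p3}
give the lower bound for the boundary cost path by path. The terms in $f$ and
$g$ converge. The costs are bounded by $C(1+|K^n|_T)$, which is uniformly
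integrable, and Fatou's lemma applies.
\end{proof}

\subsection{Attainment of the Lower Bound}\label{ss:upper}

\begin{proof}[Proof of Theorem~\ref{main}, part 2)]
The player will follow nearly optimal cycles at speed $n$, and will switch to a
cheap action when the force exceeds $R$. We work under $P$, with the augmented
canonical filtration $(\mathcal F_t)$. Write $b_t=b(t,X_t,\mu_t,\cdot)$,
$h_t=h(t,X_t,\mu_t,\cdot)$, $N_t=N(X_t)$ and
$\Lambda_t=\Lambda(t,X_t,\mu_t,Q_t)$.

\medskip\noindent\textbf{Step 1: Choice of cycles.}
A \emph{template} consists of data $(N,B,H,m)$ and a cycle $(q,y)$ for them, of
price $c$. We require that $N$ be the cone of a quiet point, $\|B\|\le\|b\|$ and
$\|H\|\le\|h\|$. We add to $y$ a periodic primitive of
$\pr_{E^\perp}(B(q)-B(m))$. This leaves $\Pi_Ny$ unchanged and gives
\begin{equation}\label{template}
\dot y=B(q)-\pr_{E^\perp}B(m)-\Pi_Ny .
\end{equation}
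Choose templates indexed by $j\ge1$ whose data $(B^j,H^j,m^j,c^j)$ are dense,
for each cone, among the data of all templates. Template $0$ has $N=\{0\}$,
$B=H=0$, constant $q$ and $y=0$. Call $j$ \emph{$\eps$-good} at $(t,\omega)$ if
$N^j=N_t$ and
\[
\|B^j-b_t\|+\|H^j-h_t\|+W_1(m^j,Q_t)+|c^j-\Lambda_t|\le\eps .
\]
By Lemmas~\ref{celllemma} and \ref{structure}, an $\eps$-good index exists
almost everywhere. The first such index is progressively measurable.

We can find $\eps_n,\delta_n\to0$, numbers $L_n\ge1$ with
$L_n/(n\delta_n)\to0$, index processes $j=j^n_t$ and sets
$G_n\subset[0,T]\times\Omega$ with the following properties.
\begin{itemize}
\item The blocks $I_k=[t_k,t_{k+1})$, with $t_k=k\delta_n$, partition $[0,T)$.
On $I_k$, the index is constant and $\mathcal F_{t_k}$-measurable.
\item The period and $\|y^j\|$ are at most $L_n$ for every template used.
\item On $G_n$ the index is $\eps_n$-good, and $F(X_t+z)=\Pi_{N_t}z$ for
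$|z|\le L_n/n$.
\item We have
\begin{equation}\label{bad}
\E\int_0^T\one_{G_n^c}\big(1+\|y^{j^n_t}\|\big)\,dt\longrightarrow0 .
\end{equation}
\end{itemize}
To see this, fix $\eps$. Replace the first $\eps$-good index by $0$ when it
exceeds a large integer, so that it changes on a set of measure at most $\eps$.
Finitely many templates remain; let $L\ge1$ bound their periods and norms.
Approximate the index by an adapted step process with the same set of values, on
a grid of mesh at most $\eps$, outside a set of measure $\eps/L$. By
\eqref{local}, for large $n$ the condition on $F$ fails only on a set of measure
at most $\eps/L$. The expression in \eqref{bad} is then at most $5\eps$.
Finally, let $\eps$ decrease slowly enough with $n$.

Put $\tilde Q^n_t=q^j_{nt}$ and $\tilde p^n_t=\Pi_{N^j}y^j_{nt}$, so that
$|\tilde p^n|\le\|b\|$. In real time the periods are $o(\delta_n)$. Averaging
over each block shows that, in probability,
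\begin{equation}\label{averaging}
\tilde Q^n\to Q\ \text{ in }\mathcal U,\qquad
\int_0^Th_t(\tilde Q^n_t)\cdot\tilde p^n_t\,dt\to\int_0^T\Lambda_t\,dt .
\end{equation}

\medskip\noindent\textbf{Step 2: Coupling of the noises.}
This step is void if $\Sigma=\{0\}$. Let
$\varsigma(t,x,\mu,m)=a(t,x,\mu,m)^{1/2}$, viewed as an invertible operator on
$\Sigma$. Then $W=\int\varsigma(t,X_t,\mu_t,Q_t)^{-1}dM_t$ is a Brownian motion
in $\Sigma$. Let $W'$ be an independent one. For $t\in I_k$ set
\[
\varsigma^n_t=\varsigma(t_k,X_{t_k},\mu_{t_k},\tilde Q^n_t),\qquad
\bar\varsigma_k=\Big(\frac1{\delta_n}\int_{I_k}(\varsigma^n_s)^2ds\Big)^{1/2},\qquad
\psi_t=\delta_n^{-1/2}\varsigma^n_t\,\bar\varsigma_k^{-1}.
\]
Then $\int_{I_k}\psi^\top\psi\,dt=I$. Define $W^n$ on $I_k$ by
\[
dW^n_t=dW'_t+\psi_t\Big(\delta_n^{-1/2}(W_{t_{k+1}}-W_{t_k})
-\int_{I_k}\psi_s^\top dW'_s\Big)dt .
\]
Given $\mathcal H_k=\mathcal F_{t_k}\vee\sigma(W'_s:s\le t_k)$, the function
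$\psi$ on $I_k$ is deterministic. The formula replaces the coordinates of the
white noise $dW'$ along the orthonormal columns of $\psi$ by independent
standard Gaussian variables. Hence $W^n$ is a Brownian motion for the filtration
$\mathcal G_t=\mathcal H_k\vee\sigma(W^n_s:s\le t)$, $t\in I_k$. By
construction,
\begin{equation}\label{match}
\int_{I_k}\varsigma^n_t\,dW^n_t=\bar\varsigma_k(W_{t_{k+1}}-W_{t_k}).
\end{equation}

Consider the $\mathcal G$-adapted process $\hat Y^n$ given by
\[
\hat Y^n_0=X_0,\qquad
d\hat Y^n_t=b_{t_k}(\tilde Q^n_t)\,dt+\varsigma^n_t\,dW^n_t\quad(t\in I_k).
\]
By Step 1, the step process $\bar\varsigma$ is bounded and converges to
$\varsigma(t,X_t,\mu_t,Q_t)$ in $dt\otimes P$-measure. The largest oscillation
of $\hat Y^n$ over a block tends to zero, by a fourth moment bound. Together
with \eqref{averaging} and \eqref{match}, this shows that $\hat Y^n\to X+K$
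uniformly, in probability.

Let $\hat X^n=\hat Y^n-\int_0^\cdot nF(\hat X^n)\,dt$. The moment bound of
Lemma~\ref{compact} holds for $\hat X^n$, with the same proof. By (S),
$\E\|\hat X^n-X\|^2\to0$.

\medskip\noindent\textbf{Step 3: The controlled process.}
Fix $m_0\in\cP(U)$ with full support. Let $\theta_k(p)$ be the probability
measure proportional to $e^{-h_{t_k}(u)\cdot p}m_0(du)$, and let
$\chi(p)=\min\{1,(|p|-R)^+\}$. With $X^n_0=X_0$ and $p^n=nF(X^n)$, solve
\begin{align*}
dX^n_t&=\big(b(t,X^n_t,\mu^n_t,Q^n_t)-p^n_t\big)\,dt
+\varsigma(t,X^n_t,\mu^n_t,Q^n_t)\,dW^n_t,\\
Q^n_t&=(1-\chi(p^n_t))\,\tilde Q^n_t+\chi(p^n_t)\,\theta_k(p^n_t),\qquad t\in I_k .
\end{align*}
Here $\mu^n$ is either the prescribed sequence or the law of $X^n$. For fixed
$n$, the control is Lipschitz in $X^n_t$ for the total variation norm. The
square root is Lipschitz on uniformly positive operators. So in both cases the
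equation has Lipschitz coefficients and a unique strong solution. Put
$K^n=\int_0^\cdot p^n\,dt$. The law $P^n$ of $(X^n,K^n,Q^n)$ lies in
$\cR_n(\mu^n)$.

Along any subsequence, we can extract a further one on which $\mu^n$ and $P^n$
converge, by Lemma~\ref{compact}. Skorokhod's representation and \eqref{p1} then
give
\begin{equation}\label{rare}
\E\Leb\{t:|p^n_t|>R\}\longrightarrow0 .
\end{equation}
Thus $Q^n=\tilde Q^n$ outside a set of vanishing measure. Apply It\^o's formula
to $|X^n-\hat X^n|^2$ in the filtration $\mathcal G$. The monotonicity of $F$,
(A.1), (A.2) and \eqref{rare} give
\[
\E\sup_{s\le t}|X^n_s-\hat X^n_s|^2
\le C\int_0^t\big(\E|X^n_s-\hat X^n_s|^2+W_2(\mu^n_s,\mu_s)^2\big)\,ds+o(1).
\]
If $\mu^n$ is prescribed, the Wasserstein term tends to zero. In the other case
it is at most $2\E|X^n_s-\hat X^n_s|^2+o(1)$. Gronwall's lemma gives
$\E\|X^n-X\|^2\to0$, and $\mu^n\to\mu$ in both cases. The same estimates give
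$X^n+K^n-\hat Y^n\to0$. Hence $(X^n,K^n,Q^n)\to(X,K,Q)$ in probability.

Pass to an arbitrary subsequence, and then to a further one along which this
convergence, \eqref{averaging}, and the convergence of the integrals in
\eqref{bad} and \eqref{rare} hold almost surely. Fix such a sample point.

\medskip\noindent\textbf{Step 4: The force follows the cycles.}
We show that $p^n-\tilde p^n\to0$ in Lebesgue measure. Put
$\tilde X^n_t=X_t+n^{-1}y^j_{nt}$. Let $t_*\in\cO$ and $E_*=E(X_{t_*})$. Choose
an interval $I\subset\cO$ around $t_*$ on which, for large $n$, both $X^n$ and
$\tilde X^n$ stay in the neighborhood of $X_{t_*}$ where \eqref{local} holds.

Since $E_*\perp\Sigma$, the function $z=\pr_{E_*}(X^n-\tilde X^n)$ is absolutely
continuous on each $I\cap I_k$. By Lemma~\ref{structure}(c),
\[
\dot z=\pr_{E_*}r^n-\big(p^n-nF(\tilde X^n)\big),
\]
where
\[
r^n_t=b(t,X^n_t,\mu^n_t,Q^n_t)-\pr_{E(X_t)^\perp}b_t(Q_t)-\dot y^j_{nt}-nF(\tilde X^n_t).
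\]
On $G_n$ we have $nF(\tilde X^n)=\tilde p^n$, so \eqref{template} gives
\[
r^n_t=\big(b(t,X^n_t,\mu^n_t,Q^n_t)-B^j(\tilde Q^n_t)\big)
+\pr_{E(X_t)^\perp}\big(B^j(m^j)-b_t(Q_t)\big).
\]
This is bounded, and tends to zero uniformly where $|p^n|\le R$. Off $G_n$, both
$|r^n|$ and $|nF(\tilde X^n)-\tilde p^n|$ are at most $C(1+\|y^j\|)$. By
\eqref{bad} and \eqref{rare}, both of these functions tend to zero in $L^1(I)$.

The jumps of $z$ at the grid points add up to at most $2TL_n/(n\delta_n)$, which
tends to zero. Also $z\to0$ uniformly. Apply \eqref{secant} and \eqref{L1} on
each block and sum. The seminorms telescope up to these jumps, and we get
$\int_I|p^n-nF(\tilde X^n)|\,dt\to0$. Hence
$\int_I|p^n-\tilde p^n|\,dt\to0$. The claim follows, because $\cO$ has full
measure.

\medskip\noindent\textbf{Step 5: Convergence of the costs.}
Where $|p^n|\le R$ we have $Q^n=\tilde Q^n$. By Step 4 and \eqref{averaging},
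the boundary cost incurred there tends to $\int_0^T\Lambda_t\,dt$.

The relative entropy of $\theta_k(p)$ with respect to $m_0$ is nonnegative. For
every $\eps>0$, this gives
\[
h_{t_k}(\theta_k(p))\cdot p\le-\log\int e^{-h_{t_k}(u)\cdot p}\,m_0(du)
\le\min_uh_{t_k}(u)\cdot p+\eps|p|+C_\eps .
\]
For the second inequality, restrict the integral to a small ball around a
minimizer. The constant is uniform in $k$ and $n$, because the functions $h_t$
are equicontinuous along our fixed path. For large $n$ we deduce that, on
$\{|p^n|>R\}$,
\[
0\le h(t,X^n_t,\mu^n_t,Q^n_t)\cdot p^n_t-\hm(t,X^n_t,\mu^n_t,p^n_t)
\le2\eps|p^n_t|+C'_\eps .
\]
The range $R<|p^n|\le R+1$ is absorbed in $C'_\eps$. The set has vanishing
measure, $|K^n|_T$ is bounded, and $\eps$ is arbitrary. By \eqref{p2}, the
boundary cost incurred on this set tends to $\int_0^T\hm\,d|K^s|$.

The terms in $f$ and $g$ converge as well. Uniform integrability now gives
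$J^n(\mu^n,P^n)\to J(\mu,P)$.
\end{proof}

\subsection{Optimality of the Limit}

\begin{proof}[Proof of Theorem~\ref{main}, part 3)]
Let $(P^n)$ be approximate solutions. By Lemma~\ref{compact}, along a
subsequence $P^n\to P\in\cR(\mu)$ and $\mu^n\to\mu=P\circ X^{-1}$. Given
$P_1\in\cR(\mu)$, take $P_1^n\in\cR_n(\mu^n)$ from part 2). Then
\[
J(\mu,P)\le\liminf J^n(\mu^n,P^n)\le\limsup J^n(\mu^n,P^n)
\le\lim J^n(\mu^n,P^n_1)=J(\mu,P_1).
\]
So $P$ is an effective solution, and the choice $P_1=P$ shows that the costs
converge. Existence follows, since each $MFG_n$ has a solution.

Conversely, let $P$ be an effective solution. Take $P^n$ from part 2), with
$\mu^n=P^n\circ X^{-1}$. Part 1), applied to almost minimizers, gives
\[
\liminf_n\inf_{\cR_n(\mu^n)}J^n(\mu^n,\cdot)\ge\inf_{\cR(\mu)}J(\mu,\cdot)
=J(\mu,P)=\lim_nJ^n(\mu^n,P^n).
\]
Hence $(P^n)$ is a sequence of approximate solutions.
\end{proof}

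\section{Computation of the Effective Boundary Cost}\label{sec:cell}

Fix a polyhedral cone $N$ with span $E$. Replace $B$ and $H$ by their
projections onto $E$, and write $\Lambda(m)=\Lambda_N(B,H,m)$. There are two
obvious guesses for this cost:
\[
\Lambda^{\rm fast}(m)=H(m)\cdot B(m),\qquad
\Lambda^{\rm slow}(m)=\int_UH(u)\cdot B(u)\,m(du).
\]
The first corresponds to switching actions much faster than the penalty relaxes.
When all actions push into the cone, the second corresponds to switching much
more slowly.

\begin{theorem}\label{explicit}
\begin{description}
\item[1)] If $N$ is a ray, then $\Lambda$ is the largest continuous convex
function below $\Lambda^{\rm fast}$ on $\{m:B(m)\in N\}$.
\item[2)] Let $N$ be any polyhedral cone, and suppose that $B(U)\subset N$. Then
$\Lambda\le\min(\Lambda^{\rm fast},\Lambda^{\rm slow})$, and the following hold.
\begin{description}
\item[i)] $\Lambda=\Lambda^{\rm slow}$ on $\cP(U)$ if and only if there is a
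concave function $\varphi:E\to\R$ such that $H(u)$ is a supergradient of
$\varphi$ at $B(u)$ for all $u$.
\item[ii)] Let $V$ be the span of $B(U)-B(U)$. Then
$\Lambda=\Lambda^{\rm fast}$ on $\cP(U)$ if and only if $\pr_VH-A\pr_VB$ is
constant on $U$ for some symmetric positive semidefinite operator $A$ on $V$.
\end{description}
\end{description}
\end{theorem}

Condition i) says that the prices are the marginal prices of a concave tariff on
the force. Under this condition the player gains nothing from the softness of
the wall.

\begin{proof}
The constant cycle $q=m$, $y=B(m)$ gives $\Lambda\le\Lambda^{\rm fast}$. By
Lemma~\ref{celllemma}, $\Lambda$ is continuous and convex.

1) Let $\Psi$ be a continuous convex minorant of $\Lambda^{\rm fast}$, and let
$(q,y)$ be a cycle with mean $m$. Take $s$ uniform on a period, and set
$\bar q=\E[q_s\mid y_s]$. Since $y$ is scalar and periodic,
$\E[\phi(y_s)\dot y_s]=0$ for every continuous $\phi$. Hence
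$B(\bar q)=\Pi_Ny_s\in N$. The price of the cycle is therefore
$\E\Lambda^{\rm fast}(\bar q)\ge\E\Psi(\bar q)\ge\Psi(m)$.

2) Jensen's inequality gives
$\Lambda(m)\le\int\Lambda(\delta_u)\,m(du)\le\Lambda^{\rm slow}(m)$. For
periodic $q$, the function
\begin{equation}\label{filter}
y_s=\int_0^\infty e^{-\tau}B(q_{s-\tau})\,d\tau
\end{equation}
takes values in $N$ and solves \eqref{cell}. By Lemma~\ref{celllemma}, it is the
force of every cycle with this $q$.

i) By \eqref{filter}, the price is $\int H(u)\cdot B(v)\,\gamma(du,dv)$, where
$\gamma=\av\int_0^\infty e^{-\tau}q_s\otimes q_{s-\tau}\,d\tau$ has both
marginals equal to $m$. If $\varphi$ exists, integrate
\[
H(u)\cdot(B(v)-B(u))\ge\varphi(B(v))-\varphi(B(u))
\]
against $\gamma$. This gives $\Lambda\ge\Lambda^{\rm slow}$.

Conversely, play $u_1,\dots,u_l$ in turn for a time $\tau$ each, and put
$u_0=u_l$. The cost of one period is
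\[
\tau\sum_iH(u_i)\cdot B(u_i)+\sum_iH(u_i)\cdot\big(B(u_{i-1})-B(u_i)\big)+O(e^{-\tau}).
\]
If $\Lambda=\Lambda^{\rm slow}$, the second sum is always nonnegative. So
$\{(B(u),-H(u))\}$ is cyclically monotone. Rockafellar's theorem
\cite[Theorem~24.8]{Rock} provides $\varphi$. His construction gives a finite
function here, because $H$ is bounded.

ii) Write $y=B(m)+z$. Then $z$ takes values in $V$, has mean zero, and satisfies
$z+\dot z=B(q-m)$. The price exceeds $\Lambda^{\rm fast}(m)$ by
$\av(H(q-m)\cdot z)$. If $A$ exists, this equals
$\av(A(z+\dot z)\cdot z)=\av(Az\cdot z)\ge0$.

Conversely, let $\mathcal B(\alpha,\alpha')=H(\alpha)\cdot B(\alpha')$ for
finitely supported signed measures of mass zero. After scaling $\alpha$ and
$\alpha'$, we can choose $m$ so that
$q_s=m+\alpha\cos\omega s+\alpha'\sin\omega s$ is a probability measure for all
$s$. For $\omega\neq0$, \eqref{filter} shows that the excess price is
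\[
\frac{\mathcal B(\alpha,\alpha)+\mathcal B(\alpha',\alpha')
+\omega\big(\mathcal B(\alpha',\alpha)-\mathcal B(\alpha,\alpha')\big)}{2(1+\omega^2)} .
\]
If this is always nonnegative, then $\mathcal B$ is symmetric and positive
semidefinite. By symmetry, $B(\alpha)=0$ implies $\pr_VH(\alpha)=0$. The formula
$AB(\alpha)=\pr_VH(\alpha)$ then defines the required operator.
\end{proof}

\section{Resonance at a Corner and the Role of Assumption (N)}\label{sec:ex}

By Theorem~\ref{explicit}, slow mixtures of fast oscillations are optimal on a
facet. At a corner this can fail, already without mean field interaction. Let
$\mathsf J$ be the rotation of $\R^2$ by $\pi/2$, and let $e=(1,1)$. Take
\begin{gather*}
\bar D=\{x\in\R^3:x_1\le1,\ x_2\le1\},\qquad\lambda=\delta_{(1,1,0)},\qquad
U=\{(v,w)\in\R^2\times\R:|v|^2\le w\le1\},\\
b=(e+v,\,w),\qquad\sigma=0,\qquad h=(\mathsf J(e+v),\,0),\qquad f=w/4,\qquad g=0 .
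\end{gather*}
The reflected state stays on the edge, and $\dot K=(e+v,0)$. Thus
$h\cdot\dot K=0$, and both $\Lambda^{\rm fast}$ and $\Lambda^{\rm slow}$ vanish.
With either guess, the unique solution of the reflected game has $(v,w)=0$,
third coordinate $X^3\equiv0$, and cost zero.

\begin{proposition}\label{resonance}
In this example every $MFG_n$ has a strict solution. Along any sequence of
solutions, the cost tends to $-T/4$ and $X^3$ converges in law to the path
$t\mapsto t$. The effective game has no strict solution.
\end{proposition}

\begin{proof}
The set $U$ is convex and the data are affine in the action. So $MFG_n$ has a
strict solution by \cite[Corollary~3.8]{Lacker}.

In a cycle, write $y=e+z$ as in \eqref{filter}, so that $z+\dot z=v(q)$. Then
$\av|v(q)|^2=\av(|z|^2+|\dot z|^2)$. The price is
\[
\av(\mathsf J\dot z\cdot z)
=\tfrac12\av|\dot z-\mathsf Jz|^2-\tfrac12\av|v(q)|^2\ge-\tfrac12w(m).
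\]
Equality holds for $v_s=(\cos s,\sin s)$ and $w=1$. Hence
$f+\Lambda\ge-w/4\ge-1/4$, and the value $-1/4$ is attained. Every effective
solution therefore has cost $-T/4$ and $X^3_t=t$. Theorem~\ref{main} gives the
convergence.

A cycle with mean $\delta_u$ has a constant control, so $\Lambda(\delta_u)=0$.
Strict controls thus have nonnegative cost and are not optimal.
\end{proof}

In this example, consider the controls $v_t=(\cos\omega_nt,\sin\omega_nt)$,
$w=1$, with $\omega_n\to\infty$ and $\omega_n/n\to\omega\in[0,\infty]$. They all
converge to the same relaxed control. Solving the linear equation
$\dot p=n(e+v-p)$ shows that their penalized boundary costs tend to
$-T\omega/(1+\omega^2)$. The gain is largest at $\omega=1$ and disappears at
$\omega=0$ and $\omega=\infty$. So the limits of chattering and of penalization
cannot be taken independently once $h$ is controlled.

The last two remarks take $f=g=0$. In each, Assumption (N) fails, the expression
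\eqref{answer} still makes sense for the law considered, and the lower bound in
Theorem~\ref{main} is false.

\begin{remark}[The range of the noise must be restricted]
Let $D=(-\infty,1)$, $\lambda=\delta_1$, $U=\{0,1\}$, $b=1$, $\sigma=u$ and
$h=1-u$. For $Q=\delta_0$ we have $X=1$ and $K_t=t$, so \eqref{answer} equals
$T$. Now regard $(1-\eps)\delta_0+\eps\delta_1$ and $\delta_1$ as the two
actions of a uniformly elliptic model. By Theorem~\ref{main}, the reflected law
for the first action is a limit of penalized laws whose costs tend to zero. As
$\eps\to0$, a diagonal sequence converges to the law with $Q=\delta_0$, and its
costs tend to $0<T$.
\end{remark}

\begin{remark}[For degenerate noise, convexity of $D$ is not enough]
Up to a translation, let $\bar D=\{x\in\R^3:x_2\le-\max(|x_1|,x_3^2)\}$ and
$\lambda=\delta_0$. Take $\sigma=0$, $(v,w)\in U=[-1,1]^2$, $b=(v,2+v,w)$ and
$h=(v,-v,0)$. The cone $N(0)=\{|p_1|\le p_2,\ p_3=0\}$ is polyhedral. Under
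$m=\frac12(\delta_{(1,0)}+\delta_{(-1,0)})$ the state rests at $0$. By
\eqref{filter}, every cycle with mean $m$ has price $\av(-2v)=0$.

The player can instead use the action $(0,1)$ for a time $O(\eps)$, and reach
the point $(0,-\eps^2,\eps)$. She then alternates $v=\pm1$ at intervals
$\eps^3$, with $w=2\eps(2+v)$. The reflected state slides in the $x_1$
direction, with $\dot K=(2+v)(0,1,2\eps)$. The cost rate is $-v(2+v)$, whose
mean is $-1$. This control is piecewise constant, so by (S) its penalized costs
converge to its reflected cost. A diagonal sequence converges to the resting
path with control $m$, and its costs tend to $-T<0$.
\end{remark}

\end{document}
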